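\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,graphicx}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\SO}{\mathrm{SO}_{\R}}
\newcommand{\eH}{\mathrm{H}}
\newcommand{\pind}{\perp\!\!\!\perp}
\newcommand{\cpind}{{\pind_{\mathrm c}}}
\newcommand{\bn}{{\sim}}
\newcommand{\RL}[1]{\FO(\cpind,\eH_{#1},\bn)}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\rd}[2]{\lceil #1\rceil_{#2}}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\ns}[1]{{}^{*}#1}
\newcommand{\mi}{\mathfrak{m}}
\newcommand{\cl}[1]{\mathsf{#1}}

\title{R\'enyi entropy logics and the complexity of real arithmetic with almost any power function}
\author{Claude}
\date{Autonomous unpublished manuscript}
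\titlerunning{R\'enyi entropy logics and real powers}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We extend probabilistic independence logic with the Boolean negation by atoms that compare R\'enyi entropies of a fixed order $\alpha>0$, $\alpha\neq1$. The resulting logic is equivalent to second-order logic over $\R_\alpha$, the real field with the function $|x|^\alpha$, and for irrational $\alpha$ it defines team properties that are not semialgebraic. Our main theorem holds for all $\alpha$ outside a set of Hausdorff dimension zero: a first-order sentence about $\R_\alpha$ of length $n$ with $k$ quantifier blocks keeps its truth value when $\alpha$ is rounded to $n^{O(k)}$ binary digits. For these $\alpha$, given the digits, each level of the theory of $\R_\alpha$ reduces in polynomial time to the same level of the theory of the real field, and on sentences the entropy atom is exactly as strong as a constant for $\alpha$. We also construct transcendental $\alpha$ for which, without an oracle, each level is in $\cl{PSPACE}$, and both the full theory and model checking for the logic are in $\cl{EXPSPACE}$. Generic power functions were known to have decidable theories, relative to the exponent, but with no complexity bound. These bounds do not cover Shannon entropy, for which model checking is decidable if and only if the real exponential field is.
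\end{abstract}

\section{Introduction}

Probabilistic team semantics evaluates a formula on a probability distribution over assignments \cite{DHKMV}. Its central logic, probabilistic independence logic $\FO(\cpind)$, is closely tied to the existential theory of the reals, both in expressivity \cite{HKBV} and in complexity \cite{BDLZ}. Hannula, Hirvonen, Kontinen, Mahmood, Meier and Virtema \cite{source} added the Boolean negation $\bn$ and showed that the result is equivalent to $\SO(+,\times)$, second-order logic with real-valued functions. They also introduced atoms that compare Shannon entropies, and proposed studying atoms for other notions of entropy. None of their upper bounds on complexity applies to an entropy atom.

The obstacle is that entropy is a transcendental function. Shannon entropy leads to the real exponential field $\R_{\exp}$, whose decidability is an open question of Tarski. Macintyre and Wilkie \cite{MW} answered it positively assuming Schanuel's conjecture. The R\'enyi entropy of order $\alpha$ \cite{Renyi} leads instead to the field $\R_\alpha$ with the power function $|x|^\alpha$. Using a transcendence theorem of Bays, Kirby and Wilkie \cite{BKW}, Jones and Servi \cite{JS} proved that the theory of $\R_\alpha$ is decidable relative to $\alpha$ whenever $\alpha$ is not definable in $\R_{\exp}$, and that some such $\alpha$ is computable. Their procedure searches for proofs and has no complexity bound. We know of no earlier elementary upper bound for the theory of an o-minimal expansion of the real field that defines a non-semialgebraic set.

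In this paper, we show that for almost every $\alpha$, deciding sentences about $\R_\alpha$ costs no more than real arithmetic and reading the digits of $\alpha$.
\begin{itemize}
\item For all $\alpha>0$ outside a set of Hausdorff dimension zero, a sentence of length $n$ with $k$ quantifier blocks keeps its truth value when $\alpha$ is rounded to $n^{O(k)}$ digits (Theorem~\ref{thm:round}). We call such $\alpha$ \emph{roundable}. The sentence may contain exact equations and unbounded quantifiers.
\item For roundable $\alpha$, given its digits, the $\Sigma_k$-theory of $\R_\alpha$ reduces in polynomial time to that of the real field (Corollary~\ref{cor:levels}).
\item For a dense set of transcendental $\alpha$, the digits can be computed in polynomial space and $\alpha$ is roundable. Each level of the theory is then in $\cl{PSPACE}$, and the full theory is in $\cl{EXPSPACE}$ (Theorem~\ref{thm:explicit}).
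\end{itemize}
Consequently, formulas and sentences behave differently. The R\'enyi logic of order $\alpha$ subsumes that of order $\beta$ exactly when $\beta\in\Q(\alpha)$, so every irrational order adds expressive power. On sentences, a roundable order contributes only a name for the number $\alpha$. Table~\ref{tab} summarises the results on the logics.

The idea is to treat the exponent as a variable. A fixed sentence changes its truth value at most $2^{n^{O(k)}}$ times as the exponent grows, so a typical $\alpha$ is far from all these changes. It can then be replaced by a short dyadic rational, whose power function has a short algebraic definition. No transcendence theorem is used.

Our bound on the number of changes rests on Khovanskii's theorem \cite{Kh}. Berarducci and Servi \cite{BS} gave a recursive bound of this kind for $\R_{\exp}$. Gabrielov, Vorobjov and Zell \cite{GVZ} gave bounds of the same shape as ours for Pfaffian functions on closed cubes, when the quantifier-free part defines an open or closed set; see also \cite{Betti}. We need arbitrary quantifier-free parts and a function that is singular at zero, so we give a direct proof. It borrows the use of several infinitesimal scales from \cite{GV}, convex subrings from \cite{DL}, and the calculus of maximum functions from \cite{Clarke}. Replacing real constants by rational approximations is a familiar device in real complexity \cite{Koiran}, and our exponents are constructed by the martingale method of Lutz \cite{Lutz}.

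\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{llll}\toprule
Order $\alpha$ & Formulas & Sentences & Model checking\\\midrule
rational, $\neq1$ & $\SO(+,\times)$ & $\SO(+,\times)$ & $\cl{EXPSPACE}$\\
irrational, roundable & $\SO(+,\times,\pow_\alpha)$ & $\SO(+,\times,\alpha)$ & $\cl{EXPSPACE}$ with access to $\alpha$\\
as in Thm.~\ref{thm:explicit} & $\SO(+,\times,\pow_\alpha)$ & $\SO(+,\times,\alpha)$ & $\cl{EXPSPACE}$\\
$1$ (Shannon) & -- & -- & decidable iff $\R_{\exp}$ is\\\bottomrule
\end{tabular}}
\smallskip
\caption{Expressivity of $\RL\alpha$ and upper bounds for model checking (Theorems~\ref{thm:SO}, \ref{thm:sentences}, \ref{thm:MC} and~\ref{thm:shannon}).}\label{tab}
\end{table}

\section{Preliminaries}

We write $\Sigma_k\R$ for the class of problems that reduce in polynomial time to the $\Sigma_k$-theory of the real field \cite{SS}. Thus $\Sigma_1\R=\exists\R$.

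\subsection{Probabilistic team semantics}

Structures $\A$ are finite and relational, and have at least two elements. A \emph{team} $\X$ over a finite set $D$ of variables is a probability distribution on the assignments $D\to A$. We write $|\X_{\tup x=\tup a}|$ for the probability that $\tup x$ takes the value $\tup a$. The logic $\FO(\cpind,\bn)$ has the following formulas and semantics.
\begin{itemize}
\item A first-order literal holds in $\X$ if it holds with probability one.
\item $\tup y\pind_{\tup x}\tup z$ holds if $\tup y$ and $\tup z$ are conditionally independent given $\tup x$.
\item $\wedge$ and $\bn$ are classical conjunction and negation.
\item $\phi\vee\psi$ holds if $\X$ is a convex combination of a team satisfying $\phi$ and a team satisfying $\psi$.
\item $\exists x\phi$ holds if $\phi$ holds in some team $\Y$ over $D\cup\{x\}$ that has the same marginal on $D\setminus\{x\}$ as $\X$.
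\item $\forall x\phi$ holds if $\phi$ holds in the one such $\Y$ in which $x$ is uniform and independent of the other variables.
\end{itemize}

The logic $\SO(+,\times)$ quantifies over elements of $A$ and over functions $A^r\to\R$, and compares terms built from function values by $+$ and $\times$. Nullary functions serve as real variables. The order of the reals and sums over tuples are definable \cite{source}. We compare this logic with team logics by regarding a team as a function on tuples, and write $\leq$ and $\equiv$ for inclusion and equality of expressive power. The translations in the following theorem are effective.

\begin{theorem}[\cite{source}]\label{thm:source}
$\FO(\cpind,\bn)\equiv\SO(+,\times)$.
\end{theorem}

\subsection{The real field with a power function}

For $\alpha>0$ let $\pow_\alpha(x)=|x|^\alpha$ and $\R_\alpha=(\R,+,-,\times,<,0,1,\pow_\alpha)$. These structures share one language $L$, with a function symbol $\pow$. We take $L$-sentences to be in prenex form, with $k\geq1$ alternating blocks of quantifiers. Their length $n\geq2$ is measured over a fixed finite alphabet. For basic facts on o-minimality see \cite{vdD}. We use four known results.

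\begin{proposition}[Miller \cite{Miller}]\label{prop:miller}
$\R_\alpha$ is o-minimal. In each of its elementary extensions, every definable unary function $g$ satisfies $|g(x)|\leq x^m$ for some $m\in\N$ and all large $x$. For $\beta>0$, the function $\pow_\beta$ is definable in $\R_\alpha$ without parameters if $\beta\in\Q(\alpha)$, and is not definable even with parameters otherwise.
\end{proposition}

\begin{proposition}[Khovanskii \cite{Kh}]\label{prop:kh}
The zero set in $\R^N$ of a real polynomial of degree at most four in $x_1,\dots,x_N,e^{x_1},\dots,e^{x_N}$ has at most $2^{O(N^2)}$ connected components.
\end{proposition}

The next bound is Renegar's bound on parallel time, converted to space in the usual way.

\begin{proposition}[Renegar \cite{Ren}]\label{prop:ren}
Sentences about the real field of length $n$, with polynomials of bounded degree and with blocks of $d_1,\dots,d_k$ variables, can be decided in space $(2^kd_1\cdots d_k\,n)^{O(1)}$.
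\end{proposition}

\begin{proposition}[Wilkie \cite{Wilkie}, Macintyre and Wilkie \cite{MW}]\label{prop:wilkie}
\begin{enumerate}
\item Every real that is definable in $\R_{\exp}$ without parameters is a coordinate of a nonsingular zero of a system of $N$ integer polynomials in $x_1,\dots,x_N$, $e^{x_1},\dots,e^{x_N}$, for some $N$.
\item The theory of $\R_{\exp}$ is axiomatised by a recursive set of sentences together with the true existential sentences.
\end{enumerate}
\end{proposition}

\section{Probabilistic logics and R\'enyi entropy atoms}

For $\alpha>0$, $\alpha\neq1$, the R\'enyi entropy of a distribution $p$ is $\frac1{1-\alpha}\log\sum_ip_i^\alpha$. It tends to the Shannon entropy as $\alpha\to1$.

\begin{definition}[R\'enyi entropy atom]
The atom $\eH_\alpha(\tup x)=\eH_\alpha(\tup y)$ holds in $\X$ if
\begin{equation}\label{eq:atom}
\sum_{\tup a}|\X_{\tup x=\tup a}|^\alpha=\sum_{\tup b}|\X_{\tup y=\tup b}|^\alpha .
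\end{equation}
The logic $\RL\alpha$ extends $\FO(\cpind,\bn)$ by these atoms.
\end{definition}

An \emph{order} is a positive real other than $1$. Let $\SO(+,\times,\pow_\alpha)$ be the extension of $\SO(+,\times)$ in which terms may contain $\pow_\alpha$.

\begin{theorem}\label{thm:SO}
For every order $\alpha$, $\RL\alpha\equiv\SO(+,\times,\pow_\alpha)$.
\end{theorem}

We need two lemmas. The first follows the translation into real arithmetic in \cite{source}. It applies to all $\alpha>0$ if the atom is read as \eqref{eq:atom}.

\begin{lemma}\label{lem:unwind}
Let $\phi$ be an $\RL\alpha$-formula of length $n$ and $\A$ a structure. There is a prenex $L$-formula $\phi_\A$, independent of $\alpha$, such that
\[
\A\models_\X\phi\iff\R_\alpha\models\phi_\A(\X)
\]
for all teams $\X$ over the free variables of $\phi$. It has length $|A|^{O(n)}$ and at most $n+1$ blocks, and it is existential if $\phi$ does not contain $\bn$. It can be computed in time polynomial in $|A|^n$ and the size of $\A$.
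\end{lemma}
\begin{proof}
Represent a team over $D$ by $|A|^{|D|}$ nonnegative reals with sum one. Literals and atoms are quantifier-free conditions on these reals, and $\wedge$ and $\bn$ become conjunction and negation. The clauses for $\vee$, $\exists$ and $\forall$ assert the existence of one or two new teams, and of a coefficient in the case of $\vee$, subject to polynomial conditions. Each subformula is translated once. Finally, move the quantifiers to the front, grouped by the number of negations above them.\qed
\end{proof}

Let $E_\alpha(p,q)$ say that $p$ and $q$ are probability vectors in $\R^3$ with the same R\'enyi entropy of order $\alpha$. Define $E_1$ in the same way from Shannon entropy.

\begin{lemma}\label{lem:tangent}
For every order $\alpha$, the function $\pow_\alpha$ is definable without parameters in $(\R,+,\times,E_\alpha)$. Likewise, $\log_2$ is definable in $(\R,+,\times,E_1)$.
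\end{lemma}
\begin{proof}
Let $p$ have positive entries that are not all equal. Put $h(x)=x^{\alpha-1}$, or $h(x)=\log x$ in the Shannon case. As $h$ is injective, the vectors $(h(p_1),h(p_2),h(p_3))$ and $(1,1,1)$ are linearly independent. So near $p$ the set $\{q\mid E_\alpha(p,q)\}$ is a smooth curve orthogonal to both. Its tangent line at $p$ is first-order definable from $p$, as a limit of secants, and has direction
\[
\bigl(h(p_2)-h(p_3),\ h(p_3)-h(p_1),\ h(p_1)-h(p_2)\bigr).
\]
Consider the ratio of the first coordinate to the third. For $\alpha\neq1$ and $p$ proportional to $(1,x,x^2)$, where $0<x\neq1$, it equals $x^{\alpha-1}$. In the Shannon case, for $p$ proportional to $(2,1,1/x)$, it equals $\log_2x$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:SO}]
The conditions in the proof of Lemma~\ref{lem:unwind} can be written uniformly in $\A$, using function variables for teams and sums for marginals. This gives a translation from left to right that does not depend on $\alpha$.

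For the converse, use Lemma~\ref{lem:tangent} to replace $\pow_\alpha$ by $E_\alpha$. Write the resulting formula with $\wedge$, $\neg$ and $\exists$ only. We give each bound variable a fresh tuple of team variables, whose marginal codes its value. An element is coded by a point mass. A function $f\colon A^r\to\R$ is coded by the marginal of $(\tup x,y,y',z,z')$, where $|\tup x|=r$, through
\[
f(\tup a)=\frac{\Pr[\tup x=\tup a,\ y=y']-\Pr[\tup x=\tup a,\ y\neq y']}{\Pr[z=z']},
\]
with $f=0$ if the denominator vanishes. Every $f$ has a code: take $\tup x$ uniform and the denominator small. The free function symbol is read as the marginal on the original team variables.

Under this coding, each atomic formula other than $E_\alpha$ is an $\SO(+,\times)$-property of the structure and the team, and so is being a point mass. Theorem~\ref{thm:source} expresses these properties in $\FO(\cpind,\bn)$. We translate $E_\alpha(p,q)$ as
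\[
\exists\tup u\exists\tup v\,\bigl(\chi\wedge\eH_\alpha(\tup u)=\eH_\alpha(\tup v)\bigr),
\]
where $\tup u$ and $\tup v$ are fresh pairs of variables. The formula $\chi$, again from Theorem~\ref{thm:source}, says that $\tup u$ takes three distinct values with probabilities $p_1,p_2,p_3$, and similarly for $\tup v$ and $q$. Quantifying a fresh tuple existentially can give it any marginal, and leaves the earlier marginals unchanged. Hence, by induction, $\wedge$, $\neg$ and $\exists$ translate to $\wedge$, $\bn$ and $\exists$, with element quantifiers restricted to point masses.\qed
\end{proof}

\begin{corollary}\label{cor:orders}
For orders $\alpha$ and $\beta$, we have $\RL\beta\leq\RL\alpha$ if and only if $\beta\in\Q(\alpha)$. Moreover, $\RL\alpha\equiv\FO(\cpind,\bn)$ if $\alpha$ is rational. If $\alpha$ is irrational, the atom defines a non-semialgebraic set of teams over a two-element structure.
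\end{corollary}
\begin{proof}
If $\beta\in\Q(\alpha)$, apply Theorem~\ref{thm:SO} and Proposition~\ref{prop:miller}. For rational $\alpha$, the function $\pow_\alpha$ is definable in the real field, and Theorem~\ref{thm:source} applies. For the remaining claims, let $T_\beta$ be the set of teams over a two-element structure that satisfy $\eH_\beta(x_1x_2)=\eH_\beta(y_1y_2)$. Over the real field, $T_\beta$ defines $E_\beta$ and hence $\pow_\beta$. So if $\beta\notin\Q(\alpha)$, then $T_\beta$ is not definable in $\R_\alpha$, and by Lemma~\ref{lem:unwind} it is not definable in $\RL\alpha$. Taking $\alpha=2$ shows that $T_\beta$ is not semialgebraic for irrational $\beta$.\qed
\end{proof}

\section{Counting changes of truth value}

For an $L$-sentence $\phi$, let $\ch(\phi)$ be the supremum of all $j$ for which there are exponents $0<\beta_0<\dots<\beta_j$ such that the truth values of $\phi$ in $\R_{\beta_0},\dots,\R_{\beta_j}$ alternate.

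\begin{theorem}\label{thm:count}
There is an absolute constant $c$ such that $\ch(\phi)\leq2^{n^{ck}}$ for every $L$-sentence $\phi$ of length $n$ with $k$ blocks.
\end{theorem}

We first turn $\phi$ into a game with a smooth payoff, whose value is positive or negative according to the truth of $\phi$. We then show that this value is a critical value of one explicit function, to which Proposition~\ref{prop:kh} applies. Put $I=[-1,1]$.

\begin{lemma}\label{lem:normal}
Every $L$-sentence of length $n$ with $k$ blocks is equivalent, in all $\R_\alpha$ simultaneously, to a sentence
\begin{equation}\label{eq:normal}
Q_1\tup x_1\in I^d\ \dots\ Q_k\tup x_k\in I^d\ \theta
\end{equation}
with alternating quantifiers and $1\leq d=O(n)$. Here $\theta$ is a Boolean combination of equations $f_1=0,\dots,f_s=0$, each $f_j$ is an integer polynomial in the variables $x$ and their powers $\pow(x)$, and $\theta$ contains $O(n)$ operations.
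\end{lemma}
\begin{proof}
We may assume that the last block is existential, since otherwise we treat the negation. Name every subterm by a new variable in the last block, and push negations to the atoms. Replace $x<y$ by $(y-x)z^2=1$ and $\neg\,x<y$ by $x-y=z^2$, each time with a new $z$ in the last block. Now all atoms are equations of bounded size, and $\pow$ is applied only to variables. Replace each variable by a quotient $a/b$ with $a,b\in I$, use $\pow(a/b)=\pow(a)/\pow(b)$, and clear denominators. Relativise the quantifiers to $b\neq0$ and move these conditions into the quantifier-free part. Finally, pad the blocks to equal size.\qed
\end{proof}

\subsection{A smooth game}

Fix a sentence $\phi$ of the form \eqref{eq:normal}. We shall test its equations only up to a threshold. No fixed threshold works, because a player could choose a number of just that size. We therefore let the players narrow down the threshold during the game.

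Let $\delta=2^{-d}$. Numbers $v_1,\dots,v_k\in I$ determine nested intervals $J_i=[l_i,l_i+\delta^i]$, where
\[
l_0=0,\qquad l_i=l_{i-1}+\delta^{i-1}(1-\delta)\frac{1+v_i}2 .
\]
As $v_i$ ranges over $I$, the interval $J_i$ ranges over all closed subintervals of $J_{i-1}$ of length $\delta^i$. For a parameter $M>0$ put
\[
t(u)=\exp(\exp(Mu)),\qquad \tau=\frac1{t(l_k+\delta^k/2)},\qquad \eta=\frac1{t(2)} .
\]
Obtain $g_j$ from $f_j$ by replacing each $\pow(x)$ with $(x^2+\eta)^{\alpha/2}$. Arithmetising $\theta$ gives a polynomial $\Theta(z_1,\dots,z_s)$, computed by $O(n)$ operations, with the following property. On $\{0,1\}^s$ it equals $1$ if $\theta$ is true and $-1$ if $\theta$ is false, where $z_j=0$ stands for $f_j=0$. The payoff is
\[
F_M(\alpha,\tup x,\tup v)=\Theta\Bigl(\frac{g_1^2}{g_1^2+\tau^2},\dots,\frac{g_s^2}{g_s^2+\tau^2}\Bigr).
\]
Let $Q_{k+1}$ be the quantifier dual to $Q_k$. The game has $k+1$ rounds. In round $i$, player $Q_i$ chooses $v_{i-1}\in I$ if $i>1$, and $\tup x_i\in I^d$ if $i\leq k$. Thus $v_i$ is chosen after $\tup x_i$, and by the other player. Player $\exists$ maximises $F_M$ and player $\forall$ minimises it. By compactness all extrema are attained, and the value $V_M(\alpha)$ is continuous in $\alpha$.

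\begin{lemma}\label{lem:game}
Fix $\alpha>0$. For all sufficiently large $M$, we have $V_M(\alpha)\geq\frac12$ if $\R_\alpha\models\phi$, and $V_M(\alpha)\leq-\frac12$ otherwise.
\end{lemma}
\begin{proof}
Negating $\phi$ exchanges the players and the sign of $\Theta$, so we may assume $\R_\alpha\models\phi$. Suppose that the claim fails along a sequence of parameters tending to infinity. Let $\ns\R$ be the ultrapower of $\R$ by a nonprincipal ultrafilter on $\N$, and let $M\in\ns\R$ be the infinite element represented by this sequence. By \L o\'s's theorem, it suffices to show that $\exists$ can force $F_M\geq\frac12$ when the game is played in $\ns\R$.

For $u\in\ns{[0,1]}$ define
\begin{align*}
O_u&=\{y\in\ns\R\mid |y|\leq t(u)^m\text{ for some }m\in\N\},\\
\mi_u&=\{y\in\ns\R\mid |y|<t(u)^{-m}\text{ for all }m\in\N\}.
\end{align*}
Then $O_u$ is a convex subring containing $\R$, and a nonzero $y$ lies in $\mi_u$ exactly when $1/y\notin O_u$. If $u\leq u'$, then $O_u\subseteq O_{u'}$ and $\mi_{u'}\subseteq\mi_u$. If $u'-u$ is a positive real, then $t(u')\notin O_u$.

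Below, $K$ is an elementary substructure of $\ns{\R_\alpha}$ containing $\R$, and definability refers to the language $L$. For $y\in\ns\R$ let $K\langle y\rangle$ be the set of values $g(y)$ of $K$-definable functions $g$. By o-minimality, it is again an elementary substructure.

\medskip\noindent\emph{Claim.} If $K\subseteq O_u$ and $y\in\ns I$, then $K\langle y\rangle\subseteq O_u$, or $y-a\in\mi_u$ for some $a\in K\cap\ns I$.

\smallskip
Suppose that there is no such $a$, and let $g$ be $K$-definable. By the monotonicity theorem, $g$ is continuous on $\ns I\setminus P$ for a finite set $P\subseteq K\cap\ns I$ containing $\pm1$. Apply Proposition~\ref{prop:miller} to the functions $g(a\pm1/x)$ for $a\in P$, and use that continuous definable functions are bounded on closed bounded intervals. This gives $m\in\N$ and $b$ such that
\[
|g(x)|\leq b\cdot\operatorname{dist}(x,P)^{-m}\quad\text{for all }x\in\ns I\setminus P .
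\]
As $K$ is elementary, we can take $b\in K$. By assumption $y\notin P$ and $1/\operatorname{dist}(y,P)\in O_u$. Hence $g(y)\in O_u$, which proves the claim.
\medskip

Player $\exists$ maintains a substructure $K$, an interval $[l,r]$, and a \emph{shadow} $x'\in K\cap\ns I$ for each coordinate $x$ of the blocks treated so far. Her invariant is that
\begin{equation}\label{eq:inv}
K\subseteq O_l\quad\text{and}\quad x-x'\in\mi_r\text{ for all these }x,
\end{equation}
and that the rest of the sentence \eqref{eq:normal} is true of the shadows in $\ns{\R_\alpha}$. Note that \eqref{eq:inv} persists when $[l,r]$ is replaced by a subinterval. She starts with $K=\R$ and $J_0=[0,1]$. Suppose that she has treated the first $i-1$ blocks and that her interval is $J_{i-1}$.

If $Q_i=\exists$, there is a witness $\tup x_i'$ in $K$, and she plays $\tup x_i=\tup x_i'$. The invariant then holds for whichever $J_i$ her opponent selects.

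If $Q_i=\forall$, her opponent plays $\tup x_i$, and she treats its $d$ coordinates in turn. For a coordinate $y$, she applies the claim to the midpoint $u$ of her current interval $[l,r]$.
\begin{itemize}
\item If $K\langle y\rangle\subseteq O_u$, she sets $y'=y$, replaces $K$ by $K\langle y\rangle$, and passes to $[u,r]$.
\item Otherwise she sets $y'=a$, keeps $K$, and passes to $[l,u]$.
\end{itemize}
Both steps preserve \eqref{eq:inv}. The rest of the sentence remains true because the block is universal. After $d$ steps her interval has length $\delta^i$, and she chooses $v_i$ so that it equals $J_i$.

At the end $\theta(\tup x')$ holds, and \eqref{eq:inv} holds for $[l,r]=J_k$. Positive real powers are H\"older continuous on bounded intervals, and $\eta\in\mi_r$. The set $\mi_r$ is closed under sums, real multiples and positive real powers of absolute values. Therefore $g_j(\tup x)-f_j(\tup x')\in\mi_r$ for every $j$. Recall that $\tau=1/t(u)$ for the midpoint $u$ of $[l,r]$, and that $r-u=u-l=\delta^k/2$ is a positive real.
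\begin{itemize}
\item If $f_j(\tup x')=0$, then $|g_j(\tup x)|<1/t(r)$, so $g_j(\tup x)/\tau$ is infinitesimal.
\item Otherwise $1/f_j(\tup x')\in K\subseteq O_l$. Then $|g_j(\tup x)|\geq\frac12t(l)^{-m}$ for some $m\in\N$, so $g_j(\tup x)/\tau$ is infinite.
\end{itemize}
Thus the $j$th argument of $\Theta$ is infinitely close to $0$ in the first case and to $1$ in the second. As $\theta(\tup x')$ holds, $F_M$ is infinitely close to $1$.\qed
\end{proof}

The lemma gives no bound on $M$. None is needed, because the estimate below is independent of all real constants.

\subsection{Values of games as critical values}

By a \emph{program} we mean a straight-line program with real constants and operations $+,-,\times,/,\exp,\log$ that is defined on all real inputs. That is, denominators never vanish and arguments of $\log$ are always positive. A program computes a smooth function. Its \emph{size} is its number of inputs, constants and operations.

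\begin{lemma}\label{lem:critical}
Let $F(\alpha,\tup y_1,\dots,\tup y_h)$, where $h\geq1$, be computed by a program of size $S\geq2$. Let $V(\alpha)$ be obtained from $F$ by taking a maximum or a minimum over each of $\tup y_h,\dots,\tup y_1$ in turn, with all coordinates ranging over $I$. Then for almost every $\gamma\in\R$, the equation $V(\alpha)=\gamma$ has at most $2^{S^{O(h)}}$ solutions.
\end{lemma}
\begin{proof}
Substitute $2y/(1+y^2)$ for each coordinate $y$. This map sends both $\R$ and $I$ onto $I$. So we may take every extremum over a whole Euclidean space, and it is still attained in the cube. For fixed $\alpha$, let $V_i(\tup y_1,\dots,\tup y_i)$ be the function that remains after the blocks beyond the $i$th are eliminated. Then $V_h=F$, $V_0=V(\alpha)$, and each $V_i$ is Lipschitz.

For a Lipschitz function $g$, Clarke's generalised gradient $\partial g(\tup y)$ is the convex hull of all limits of gradients of $g$ at points tending to $\tup y$. It is nonempty and has a closed graph. If $g-\psi$ has an extremum at $\tup y$ and $\psi$ is differentiable at $\tup y$, then $\nabla\psi(\tup y)\in\partial g(\tup y)$ \cite[Ch.~2]{Clarke}.

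We construct programs $G_i(\alpha,\tup y,\tup w)$, where $\tup y=(\tup y_1,\dots,\tup y_i)$, such that for all $\alpha$, $\tup y$ and $\tup p\in\partial V_i(\tup y)$ there is a $\tup w$ with
\begin{equation}\label{eq:gen}
G_i=V_i(\tup y),\qquad\nabla_{\tup y}G_i=\tup p,\qquad\nabla_{\tup w}G_i=0 .
\end{equation}
Take $G_h=F$, with $\tup w$ empty. Given $G_i$, write $\tup y$ for the first $i-1$ blocks and $\tup z$ for the $i$th, and put
\[
G_{i-1}=\sum_{j=0}^{S}\lambda_j\,G_i(\alpha,\tup y,\tup z_j,\tup w_j),\qquad\lambda_0=1-\lambda_1-\dots-\lambda_S .
\]
Its auxiliary variables are $\lambda_1,\dots,\lambda_S$ and all the $\tup z_j$ and $\tup w_j$.

To verify \eqref{eq:gen}, first let $\tup p$ be a limit of gradients $\nabla V_{i-1}(\tup y^\nu)$ with $\tup y^\nu\to\tup y$. Choose $\tup z^\nu$ in the cube with $V_i(\tup y^\nu,\tup z^\nu)=V_{i-1}(\tup y^\nu)$. The function $V_i-V_{i-1}$ never changes sign, so it has an extremum at $(\tup y^\nu,\tup z^\nu)$. Hence $(\nabla V_{i-1}(\tup y^\nu),0)\in\partial V_i(\tup y^\nu,\tup z^\nu)$. A limit point $\tup z$ of the $\tup z^\nu$ then satisfies
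\[
V_i(\tup y,\tup z)=V_{i-1}(\tup y),\qquad(\tup p,0)\in\partial V_i(\tup y,\tup z).
\]
By Carath\'eodory's theorem, any $\tup p\in\partial V_{i-1}(\tup y)$ is a convex combination $\sum_{j=0}^S\lambda_j\tup p_j$ of such limits. Choose $\tup z_j$ for $\tup p_j$ as above, and $\tup w_j$ by the induction hypothesis. At this point $G_{i-1}$ has value $V_{i-1}(\tup y)$ and $\tup y$-gradient $\tup p$, and its derivatives in $\tup z_j$ and $\tup w_j$ vanish. Its derivatives in $\lambda_j$ vanish because all copies of $G_i$ have the same value. This proves \eqref{eq:gen}. The argument includes the case $i=1$, where $\tup y$ and $\tup p$ are empty.

Each step multiplies the size by $O(S)$, so $G_0$ has size $S^{O(h)}$. Consider the Borel set
\[
Z=\{(\alpha,\gamma)\mid G_0(\alpha,\tup w)=\gamma\text{ and }\nabla_{\tup w}G_0(\alpha,\tup w)=0\text{ for some }\tup w\}.
\]
By \eqref{eq:gen} it contains the graph of $V$. By Sard's theorem its section at each $\alpha$ is null. By Fubini's theorem, $Z_\gamma=\{\alpha\mid(\alpha,\gamma)\in Z\}$ is null for almost every $\gamma$.

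A program of size $N=S^{O(h)}$ computes $G_0$ and $\nabla_{\tup w}G_0$. Introduce a variable for each of its nodes. Each operation becomes an equation of degree at most two in these variables and their exponentials: write $a=b/b'$ as $ab'=b$, and $a=\log b$ as $e^a=b$. Add the equations defining $Z_\gamma$ and sum the squares. By Proposition~\ref{prop:kh}, $Z_\gamma$ is a projection of a set with at most $2^{O(N^2)}$ components, so it has at most that many components. When $Z_\gamma$ is null, each of them is a single point.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:count}]
Bring $\phi$ into the form \eqref{eq:normal}, and let its truth values at $\beta_0<\dots<\beta_j$ alternate. Choose $M$ so large that Lemma~\ref{lem:game} applies to these finitely many exponents. By continuity, $V_M$ takes every value in $(-\frac12,\frac12)$ at least $j$ times. The payoff $F_M$ is computed by a program of size $O(n^2)$, and the game has $k+1$ rounds. Lemma~\ref{lem:critical} gives $j\leq2^{n^{O(k)}}$.\qed
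\end{proof}

\section{Rounding the exponent}

Let $\rd\alpha m=2^{-m}\lceil2^m\alpha\rceil$. This is the right endpoint of the \emph{cell of level $m$} that contains $\alpha$, where the cells of level $m$ are the intervals $(j2^{-m},(j+1)2^{-m}]$ for $j\in\N$. We now prove the main theorem.

\begin{theorem}\label{thm:round}
There is an absolute constant $C$ such that for every $\alpha>0$ outside a set of Hausdorff dimension zero, there is an $m_0$ with
\[
\R_\alpha\models\phi\iff\R_{\rd\alpha m}\models\phi
\]
for all $L$-sentences $\phi$ of length $n$ with $k$ blocks and all $m\geq\max(m_0,n^{Ck})$.
\end{theorem}
\begin{proof}
Let $\mathcal S_m$ be the set of sentences with $n^{Ck}\leq m$, and put $x=m^{1/C}$. If $\mathcal S_m$ is nonempty, then $x\geq2$. There are at most $2^{c'x}$ sentences in $\mathcal S_m$, for an absolute $c'$, and each has $\ch(\phi)\leq2^{x^c}$ by Theorem~\ref{thm:count}. Fix an integer $C$ such that $c'x+x^c\leq x^{C/2}$ for all $x\geq2$. Then
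\begin{equation}\label{eq:total}
\sum_{\phi\in\mathcal S_m}\ch(\phi)\leq2^{\sqrt m}.
\end{equation}
Let $B_m$ be the set of $\alpha>0$ for which some sentence of $\mathcal S_m$ distinguishes $\R_\alpha$ from $\R_{\rd\alpha m}$. The truth value of $\phi$ is constant on all but at most $\ch(\phi)$ cells of level $m$. Hence $B_m$ is covered by at most $2^{\sqrt m}$ such cells.

The conclusion holds for $\alpha$ exactly when $\alpha$ lies in only finitely many $B_m$. For every $s>0$ the series $\sum_m2^{\sqrt m}2^{-sm}$ converges. So the set of points that lie in infinitely many $B_m$ has $s$-dimensional Hausdorff measure zero.\qed
\end{proof}

We call $\alpha$ \emph{roundable} if it satisfies the conclusion of Theorem~\ref{thm:round} for the constant $C$ just fixed. Some exceptions are unavoidable. For example, the sentence $\pow(2)=3$ holds only for $\alpha=\log_23$.

\begin{lemma}\label{lem:dyadic}
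Fix $b>0$. From an $L$-sentence $\phi$ of length $n$ with $k$ blocks and a multiple $r\in(0,b]$ of $2^{-m}$, where $m\geq1$, one can compute in time $(nm)^{O(1)}$ a sentence about the real field that has the same pattern of blocks and is true if and only if $\R_r\models\phi$. Hence $\R_r\models\phi$ can be decided in space $(n^km)^{O(1)}$.
\end{lemma}
\begin{proof}
Write $r=a+\sum_{i=1}^mb_i2^{-i}$ with $a\in\N$ and $b_i\in\{0,1\}$. Then $y=\pow_r(x)$ if and only if there are $s_0,\dots,s_m\geq0$ with
\begin{equation}\label{eq:roots}
s_0^2=x^2,\qquad s_i^2=s_{i-1}\quad(1\leq i\leq m),\qquad y=s_0^a\prod_{i:\,b_i=1}s_i .
\end{equation}
Introduce variables for all subterms of $\phi$, and for the $s_i$ and the partial products belonging to each occurrence of $\pow$. Their defining conditions have degree at most two and determine them uniquely. So the new variables can join the last block, with their conditions as a conjunct if that block is existential and as a premise if it is universal. The last block now has $O(nm)$ variables and every other block at most $n$. Apply Proposition~\ref{prop:ren}.\qed
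\end{proof}

An algorithm has \emph{access to $\alpha$} if it can obtain $\rd\alpha m$ by writing $m$ in unary on its work tape. Theorem~\ref{thm:round} and Lemma~\ref{lem:dyadic}, with $m=\max(m_0,n^{Ck})$, give the following.

\begin{corollary}\label{cor:levels}
Let $\alpha$ be roundable. With access to $\alpha$:
\begin{enumerate}
\item for every $k$, the $\Sigma_k$-theory of $\R_\alpha$ reduces in polynomial time to the $\Sigma_k$-theory of the real field;
\item sentences of length $n$ with $k$ blocks can be decided in space $n^{O(k)}$.
\end{enumerate}
\end{corollary}

The $\Sigma_k$-theory of $\R_\alpha$ is trivially $\Sigma_k\R$-hard. So it is $\Sigma_k\R$-complete under reductions with access to $\alpha$, and it lies in $\Sigma_k\R/\mathrm{poly}$. We next remove the access to $\alpha$ for suitably chosen exponents.

\begin{theorem}\label{thm:explicit}
Every nonempty open interval of positive reals contains a transcendental roundable $\alpha$ such that $\rd\alpha m$ is computable in space $m^{O(1)}$. For such $\alpha$, each $\Sigma_k$-theory of $\R_\alpha$ is in $\cl{PSPACE}$, and the full theory is in $\cl{EXPSPACE}$.
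\end{theorem}
\begin{proof}
The second claim follows from the first and Corollary~\ref{cor:levels}. For the first, we want to avoid almost all of the sets $B_m$. Evaluating sentences at dyadic exponents lets us estimate the measure of $B_m$, but does not reveal its isolated points. We deal with these first.

Call a real \emph{definable} if it is definable in $\R_{\exp}$ without parameters. For each $\phi$, the set $\{\alpha>0\mid\R_\alpha\models\phi\}$ is definable in $\R_{\exp}$ without parameters and has at most $\ch(\phi)$ positive boundary points. These points are therefore definable. Every boundary point of $B_m$ is such a point for some $\phi\in\mathcal S_m$, or an endpoint of one of the cells covering $B_m$. By \eqref{eq:total}, $B_m$ has at most $3\cdot2^{\sqrt m}$ boundary points, and all of them are definable.

Each definable real can be approximated within $2^{-m}$ in space $O(m^2)$. Indeed, take a system as in Proposition~\ref{prop:wilkie}. On a small rational box around its nonsingular zero, the norm of the system is within constant factors of the distance to that zero. So it suffices to search a grid of mesh $2^{-m-O(1)}$ in the box, evaluating the exponentials to $m+O(1)$ digits.

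Run each of the first $m$ Turing machines on input $m$ with space bound $m^3$. Let $D_m$ be the union of the open intervals of radius $2^{1-m}$ around the rational numbers that they output. Every definable real lies in $D_m$ for all large $m$. Put $U_m=B_m\cup D_m$. Its Lebesgue measure satisfies $|U_m|=O(2^{-m/2})$, and it has $O(2^{\sqrt m})$ boundary points. For a cell $J$ define
\[
\Phi(J)=\sum_{m\geq1}2^{m/4}\,\frac{|U_m\cap J|}{|J|}.
\]
The sum is finite, and $\Phi(J)$ is the average of its values on the two halves of $J$.

Fix a cell whose closure lies in the given interval. For a subcell $J$ of level $\ell$, we can compute $\Phi(J)$ within $2^{-\ell}$ in space $\ell^{O(1)}$, as follows. The terms with $m>8\ell+O(1)$ contribute at most $2^{-\ell-1}$ in total. For each remaining $m$, estimate $|U_m\cap J|$ by counting the multiples of $2^{-\ell'}$ in $U_m\cap J$. The error is $O(2^{\sqrt m-\ell'})$, so some $\ell'=O(\ell)$ suffices. To test whether such a multiple lies in $U_m$, run the $m$ machines and apply Lemma~\ref{lem:dyadic} to every sentence in $\mathcal S_m$. This takes space $\ell^{O(1)}$, because these sentences have $n^k\leq m$.

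Starting from the fixed cell, repeatedly pass to the half with the smaller estimate of $\Phi$. This yields nested cells $J_\ell$, computable in space $\ell^{O(1)}$, with $\Phi(J_{\ell+1})\leq\Phi(J_\ell)+2^{-\ell}$. Hence the numbers $\Phi(J_\ell)$ are bounded. Let $\alpha$ be the common point of the closures of the $J_\ell$. If $\alpha$ is an interior point of $U_m$, then $\Phi(J_\ell)\geq2^{m/4}$ for all large $\ell$. So $\alpha$ is an interior point of only finitely many $U_m$.

As the sets $D_m$ are open, $\alpha$ is not definable. In particular it is transcendental, so it lies in $J_\ell$, and $\rd\alpha\ell$ is the right endpoint of $J_\ell$. It also follows that $\alpha$ is not a boundary point of any $B_m$. Thus $\alpha$ lies in only finitely many $B_m$, and is roundable.\qed
\end{proof}

\section{Expressivity of sentences and complexity}

We return to the entropy logics. Let $\SO(+,\times,\alpha)$ extend $\SO(+,\times)$ by a constant for $\alpha$. Over a fixed structure this logic defines only semialgebraic sets of teams. So by Corollary~\ref{cor:orders}, the next theorem fails for open formulas whenever $\alpha$ is irrational.

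\begin{theorem}\label{thm:sentences}
For every roundable order $\alpha$, the sentences of $\RL\alpha$ and of $\SO(+,\times,\alpha)$ define the same classes of finite structures.
\end{theorem}
\begin{proof}
The number $\alpha$ is the derivative of $\pow_\alpha$ at $1$. It is therefore definable in $\R_\alpha$, and Theorem~\ref{thm:SO} gives one inclusion.

For the other, let $\phi$ be a sentence of $\RL\alpha$ and let $\psi$ be its translation from Theorem~\ref{thm:SO}. Neither $\psi$ nor $\phi_\A$ depends on the exponent. So for every $\beta>0$, the sentence $\psi$ holds in $\A$ with $\pow$ read as $\pow_\beta$ if and only if $\R_\beta\models\phi_\A$. The sentences $\phi_\A$ have a bounded number of blocks and length polynomial in $|A|\geq2$. Hence there is an integer $q$ such that Theorem~\ref{thm:round} applies to every $\phi_\A$ with $m=|A|^q$. We may therefore read $\pow$ in $\psi$ as $\pow_r$, where $r=\rd\alpha m$.

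It remains to define $y=\pow_r(x)$ in $\SO(+,\times,\alpha)$. Existentially quantify a linear order of $A$, given by its characteristic function. The lexicographic order then identifies $A^q$ with $\{1,\dots,m\}$. Quantify functions on $A^q$ that hold bits $b_i$, the numbers $2^{-i}$, the roots $s_i$ of \eqref{eq:roots}, and the partial sums and products. Apart from the bits, each is specified by its first value and a condition on consecutive indices. Take the disjunction over $a\in\{0,\dots,\lceil\alpha\rceil\}$ of the statement that $r=a+\sum_ib_i2^{-i}$ satisfies $\alpha\leq r<\alpha+2^{-m}$ and that \eqref{eq:roots} holds.\qed
\end{proof}

In the model checking problem, both a sentence and a structure are part of the input. Satisfiability and validity refer to finite structures.

\begin{theorem}\label{thm:MC}
Let $\alpha$ be an order.
\begin{enumerate}
\item If $\alpha$ is roundable, then with access to $\alpha$, the class defined by a sentence of $\RL\alpha$ reduces in polynomial time to a problem in $\Sigma_k\R$ for some $k$. If the sentence does not contain $\bn$, we can take $k=1$.
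\item If $\alpha$ is roundable, model checking for $\RL\alpha$ is in $\cl{EXPSPACE}$ with access to $\alpha$.
\item If $\alpha$ is rational or as in Theorem~\ref{thm:explicit}, then every sentence defines a class in $\cl{PSPACE}$, and model checking is in $\cl{EXPSPACE}$. Moreover, satisfiability is $\cl{RE}$-complete and validity is $\cl{coRE}$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item combines Lemma~\ref{lem:unwind} and Corollary~\ref{cor:levels}. For a sentence $\phi$ of length $n$, the same two results decide $\phi_\A$ in space $|A|^{O(n^2)}$. This gives the second item, and the space bounds in the third for $\alpha$ as in Theorem~\ref{thm:explicit}. For $\alpha=p/q$, name the subterms, express $y=\pow(x)$ by $y\geq0\wedge y^{2q}=x^{2p}$, and apply Proposition~\ref{prop:ren} directly.

A formula $\phi$ is satisfiable if and only if, for some $\A$, some team satisfies $\phi_\A$ in $\R_\alpha$. This is decidable for each $\A$, so satisfiability is in $\cl{RE}$. Hardness is inherited from $\FO(\cpind,\bn)$ \cite{source}. Finally, $\phi$ is valid if and only if $\bn\phi$ is unsatisfiable.\qed
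\end{proof}

In particular, model checking for $\FO(\cpind,\bn)$ is in $\cl{EXPSPACE}$. This special case needs only Proposition~\ref{prop:ren}, and lowers the triply exponential space bound of \cite{source}.

\section{The Shannon entropy}

Let $\FO(\cpind,\eH,\bn)$ be the logic with the Shannon entropy atoms of \cite{source}. Theorem~\ref{thm:count} bounds how often a sentence changes its truth value, but not how close to $1$ these changes can lie. The next theorem shows that a computable bound on this distance is exactly what decidability requires. Its last condition concerns only semialgebraic structures.

\begin{theorem}\label{thm:shannon}
The following are equivalent.
\begin{enumerate}
\item Model checking for $\FO(\cpind,\eH,\bn)$ is decidable.
\item The theory of $\R_{\exp}$ is decidable.
\item There is a computable function $g$ such that every $L$-sentence of length $n$ has the same truth value in $\R_{1+1/j}$ for all integers $j\geq g(n)$.
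\end{enumerate}
\end{theorem}
\begin{proof}
For Shannon atoms, the construction of Lemma~\ref{lem:unwind} yields a sentence about $\R_{\exp}$. So 2 implies 1. Conversely, $\exp$ is definable from $\log_2$, and hence from $E_1$ by Lemma~\ref{lem:tangent}. The proof of Theorem~\ref{thm:SO} then translates each sentence about $\R_{\exp}$ effectively into a sentence of $\FO(\cpind,\eH,\bn)$ with the same truth value on a two-element structure. So 1 implies 2.

Assume 2. By Theorem~\ref{thm:count}, for each $n$ there is a $j$ such that all sentences of length $n$ have constant truth value for $\alpha\in(1,1+1/j]$. For given $n$ and $j$ this is a statement about $\R_{\exp}$, so such a $j$ can be found by search. This gives 3.

Assume 3. Then we can decide whether an $L$-sentence holds in $\R_{1+1/j}$ for all large $j$. In $\R_{1+\varepsilon}$, the number $\varepsilon$ and the function $\lambda(x)=(x^\varepsilon-1)/\varepsilon$ are definable uniformly in $\varepsilon>0$. For a fixed integer $b\geq1$, we have $\lambda(x)=\ln x+O(\varepsilon)$ on $[1/b,b]$. Given an integer polynomial $P$, consider the sentence
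\[
\exists\tup x\in[1/b,b]^N\quad P\bigl(\tup x,\lambda(x_1),\dots,\lambda(x_N)\bigr)^2\leq\varepsilon .
\]
If $P(\tup x,\ln x_1,\dots,\ln x_N)$ has a zero in the box, the sentence holds for all small $\varepsilon$. Otherwise, by compactness, it fails for all small $\varepsilon$. So the existence of such a zero is decidable. Every existential sentence about $\R_{\exp}$ is effectively equivalent to the existence of a positive zero of an expression of this form. Searching over $b$ shows that the existential theory of $\R_{\exp}$ is recursively enumerable. By Proposition~\ref{prop:wilkie}, so is the full theory, which is complete and hence decidable.\qed
\end{proof}

\section{Conclusion}

For all exponents outside a set of Hausdorff dimension zero, the theory of the real field with a power function reduces to real arithmetic, level by level, once the digits of the exponent are given. For these orders, R\'enyi entropy atoms contribute only a real constant to sentences, although every irrational order yields new team properties.

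Our results say nothing about particular irrational exponents such as $\sqrt2$ or $\pi$, and they do not settle the Shannon case. It is also open whether the existential theory of $\R_\alpha$ lies in $\exists\R$, without access to $\alpha$, for some irrational $\alpha$. By Corollary~\ref{cor:levels}, it would suffice to find an irrational roundable number whose digits are computable in polynomial time.

\end{document}
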